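# The Optimal Efficiency of Algorithms for Solving Sparse Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least number of evaluations of individual equations needed to solve a sparse nonlinear system is determined, for every sparsity pattern, to within an absolute constant factor. The result is local and asymptotic in the accuracy: the Jacobian is Lipschitz and nonsingular, good initial estimates of it and of the solution are given, and arithmetic is exact and free. The leading constant is found for wide bands, and for fixed stencils containing the nearest neighbours on large grids of dimension at least two. For linear systems the number is found exactly.

**1. Introduction.** When the equations of a large sparse system are expensive to compute, an algorithm is naturally judged by how often it evaluates one of them. Broyden [1] used this measure to compare Schubert's update [2] with Newton's method. He observed a moderate saving, which did not change when a band of fixed width was moved off centre. Marwil [3] later proved that the update converges superlinearly. Neither result says how large a saving is possible, or which features of the sparsity pattern govern it. We address these questions over the class of all algorithms.

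Several economical methods are known for full Jacobians. Brown [4] eliminates the equations one at a time, and Brent [5] combines elimination with the reuse of old differences. The secant method of Wolfe [6] in $n$ variables has order $\tau_n$, where $\tau_r$ is the positive root of

$$\tau^{r+1}=\tau^r+1,$$

provided that its points remain in general position [7]. Polak [8] secures this order with extra differences along the coordinate directions in turn, and Carlsson and Cary [9] apply secant interpolation to the rows of a sparse system. Our algorithms borrow from all of these.

As for lower bounds, Brent, Winograd and Wolfe [10] showed that the order for one analytic equation cannot exceed two per function value. Rabin [11] determined the number of scalar products needed to solve a full linear system. Recent bounds concern matrix-vector products [12] and cycles of whole function and Jacobian evaluations [13]. These results do not describe how the number of element evaluations depends on the pattern.

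We show that accuracy $\varepsilon$ costs $\Theta(\Psi\ln\ln(1/\varepsilon))$ element evaluations as $\varepsilon\to0$, under the local assumptions of the abstract. Here $\Psi$ is defined by disjoint paths in the graph of the pattern, and the implied constants are absolute. For a $d$-point stencil containing the nearest neighbours in two or more dimensions, the best order per $n$ evaluations tends to $\tau_d$ as the grid grows. For a band, the narrower side determines the cost to within a constant factor, and determines the leading constant when that side is wide.

Section 2 defines the cost and states the general theorems. Section 3 gives two algorithms with their convergence proofs, and Section 4 proves the lower bounds. Grids and bands are treated in Section 5, and the scope of the results is discussed in Section 6.

**2. The Cost of a Sparsity Pattern.** A *pattern* is a list of sets $S_1,\dots,S_n\subset[n]=\{1,\dots,n\}$. A system $f$ has this pattern if $f_i$ depends only on $\pi_ix=(x_j)_{j\in S_i}$, and a matrix has it if its $i$th row vanishes outside $S_i$. We assume $i\in S_i$. This can be arranged by permuting the equations whenever the pattern admits a nonsingular matrix. We write $d_i=|S_i|$, $u_j$ for the $j$th unit vector, and $|\cdot|$ for the Euclidean norm.

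Let $A$ be a nonsingular matrix with the pattern, with rows $A_i$, and let $\Omega=[-\frac12,\frac12]^n$. The class $\mathcal F(A,\delta)$ consists of the systems with the pattern that satisfy, for all $i$ and all $x,y\in\Omega$,

$$|f_i(0)|\le\delta,\qquad |\nabla f_i(x)-A_i|\le\delta,\qquad |\nabla f_i(x)-\nabla f_i(y)|\le\delta|x-y|. \tag{2.1}$$

Any system with a Lipschitz Jacobian takes this form after translation and scaling, given sufficiently good estimates of a simple zero and of the Jacobian there.

Put $\alpha=2\max(\|A\|,\|A^{-1}\|)$. Throughout, $0<\delta\le\delta_0(A)$, where $\delta_0(A)$ is sufficiently small. Matrices $B$ within $O(\delta)$ of $A$ then satisfy $\|B\|,\|B^{-1}\|\le\alpha$. Since $x-A^{-1}f(x)$ is a contraction, $f$ has exactly one zero $z$, and $|z|\le\alpha\sqrt n\,\delta\le\frac14$.

At its $t$th step an *algorithm* chooses one equation and one point of $\Omega$, receives the value of that equation there, and names an approximation $x_t$. Its choices are arbitrary Borel functions of the values received, and may depend on $A$ and $\delta$. The *optimal cost* is

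$$\kappa^*=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F(A,\delta)}\ \limsup_{t\to\infty}\frac{t}{\ln\ln(1/|x_t-z|)}. \tag{2.2}$$

The quotient is read as $\infty$ if $|x_t-z|\ge1/e$, and as $0$ if $x_t=z$. Thus $\exp(n/\kappa^*)$ is the supremum of the R-orders that can be guaranteed per $n$ element evaluations.

Form a directed graph on $[n]$ with an arc $i\to j$ whenever $j\in S_i\setminus\{i\}$. For $R\subset[n]$, let $\rho_i(R)$ be the largest number of vertex-disjoint paths from $S_i$ to $R$, paths of length zero being allowed. By Menger's theorem, this is also the least size of a set meeting all paths from $S_i$ to $R$.

Given an ordering of the equations, let $R_i$ consist of $i$ and the equations after it, and put $\rho_i=\rho_i(R_i)$, so that $1\le\rho_i\le d_i$. Similar path counts define the admissibility of a graph [14]. We set

$$\psi(r)=\frac1{\ln\tau_r},\qquad W=\min_{\text{orderings}}\sum_i\rho_i,\qquad \Psi=\min_{\text{orderings}}\sum_i\psi(\rho_i). \tag{2.3}$$

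From $\tau_r^r(\tau_r-1)=1$ it follows that $\psi$ is increasing and that $\psi(r)\sim r/\ln r$.

**THEOREM 1.** *There are absolute constants $c,C>0$ such that, for every pattern, every nonsingular $A$ with that pattern, and $0<\delta\le\delta_0(A)$,*

$$c\,\Psi\le\kappa^*\le C\,\Psi. \tag{2.4}$$

**THEOREM 2.** *Under the same assumptions, for any positive integers $m_1,\dots,m_n$,*

$$\min_{\text{orderings}}\ \sum_{i:\,\rho_i\ge m_i}\psi(m_i)\ \le\ \kappa^*\ \le\ \sum_i\psi(d_i). \tag{2.5}$$

*For every $\eta\in(0,1)$ and every positive integer $p$,*

$$(1-\eta)\Psi-C_\eta n\ \le\ \kappa^*\ \le\ \frac{W+n(2^p+p)}{p\ln2}, \tag{2.6}$$

*where $C_\eta$ depends only on $\eta$. The lower bounds in (2.4) and (2.6) remain true if only analytic systems are admitted.*

**THEOREM 3.** *The least number of element evaluations that suffices to find the exact zero of every affine member of $\mathcal F(A,\delta)$ is $n+W$.*

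Paths enter through the following known relation between rank and connectivity (see, e.g., [15]). We include the proof because both parts are needed.

**LEMMA 1.** *Let $B$ be nonsingular and have the pattern.*

(1) *If the principal minors of $B$ are nonzero and $Z$ meets all paths from $S_i$ to $R$, then $\pi_iv$ is a linear function of $v_Z$ on the space of vectors $v$ for which $Bv$ is supported in $R$.*

(2) *The submatrix $B^{-1}[S_i,R]$ has rank at most $\rho_i(R)$, with equality for $B$ outside a proper algebraic set.*

*Proof.* Let $X$ be the set reachable from $S_i$ by paths avoiding $Z$. Then $X\cap R=\emptyset$, and $X\cup Z$ contains $S_i$ and every $S_j$ with $j\in X$. Hence $B_{XX}v_X+B_{XZ}v_Z=0$, which proves (1). The inequality in (2) follows, and extends to all nonsingular $B$ by continuity.

For equality, take $\rho_i(R)$ disjoint paths, and let $B$ be the identity minus their adjacency matrix. The submatrix of $B^{-1}$ indexed by their first and last vertices is an identity matrix. The corresponding minor is therefore a nonzero rational function of $B$. ∎

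We call $B$ *generic* if its principal minors are nonzero and equality holds in (2) for all $i$ and $R$.

**3. The New Algorithms.** The first algorithm is a secant method in which each equation is evaluated at its own frequency. Put $M=4\sqrt n$ and $\varepsilon_{ik}=\exp(-T\tau_{d_i}^k)$. Choose $T=T(n)$ so large that

$$(M+1)\varepsilon_{i0}\le\tfrac14,\qquad (M+1)\varepsilon_{i,k+1}\le\varepsilon_{ik}.$$

Let $v_{i0},v_{i1},\dots$ run cyclically through the vectors $u_j$, $j\in S_i$.

*Algorithm A.*

1. For each $i$, evaluate $f_i$ at $y_{ik}=M\varepsilon_{ik}v_{ik}$ for $k=0,\dots,d_i$, and put $k_i=d_i$.
2. Let $\hat f_i$ be the affine function of $\pi_ix$ that interpolates $f_i$ at its last $d_i+1$ points. Take the common zero $x$ of the $\hat f_i$ as the current approximation.
3. Choose the $i$ for which $\varepsilon_{i,k_i+1}$ is largest. Increase $k_i$ by one and, with $k=k_i$, evaluate $f_i$ at $y_{ik}=x+M\varepsilon_{ik}v_{ik}$.
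4. Return to step 2.

*Proof of the upper bound in (2.5).* We show by induction that

$$|y_{ik}-z-M\varepsilon_{ik}v_{ik}|\le\varepsilon_{ik}, \tag{3.1}$$

which also places the points in $\Omega$. In step 1 this holds because $|z|=O(\delta)$.

Fix an equation, drop its subscript, and let $k$ be its latest index. For $k-d\le p<k$, (3.1) gives $|y_p-y_k-M\varepsilon_pv_p|\le2\varepsilon_p$. The matrix with columns $\pi(y_p-y_k)/(M\varepsilon_p)$ is thus within $\frac12$ of a permutation matrix, so $\hat f$ exists. With constants depending only on $n$, (2.1) gives

$$(\nabla\hat f-\nabla f(z))\cdot(y_p-y_k)=O(\delta\varepsilon_p^2).$$

Hence $|\nabla\hat f-\nabla f(z)|=O(\delta\varepsilon_{k-d})$, and

$$\hat f(z)=f(y_k)+\nabla\hat f\cdot(z-y_k)=O(\delta\varepsilon_{k-d}\varepsilon_k)=O(\delta\varepsilon_{k+1}).$$

For small $\delta$ the common zero therefore exists and satisfies $|x-z|\le\bar\varepsilon$, where $\bar\varepsilon=\max_i\varepsilon_{i,k_i+1}$. This gives (3.1) for the next point.

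Since $\bar\varepsilon$ never increases, each $i$ has either $k_i=d_i$ or $\varepsilon_{ik_i}\ge\bar\varepsilon$. Thus $k_i\le\psi(d_i)\ln\ln(1/\bar\varepsilon)+O(1)$, and we sum over $i$. ∎

To replace $d_i$ by $\rho_i$ we use elimination. For the rest of this section, fix an ordering and relabel equations and variables together so that $R_i=\{i,\dots,n\}$.

*Proof of sufficiency in Theorem 3.* This is Brown's elimination. Let $f$ be affine with matrix $J$, and suppose that $V_i=\{x:f_1(x)=\dots=f_{i-1}(x)=0\}$ is known. This set passes through $z$ and is parallel to the span of columns $i,\dots,n$ of $J^{-1}$. By Lemma 1, $\dim\pi_iV_i\le\rho_i$. At most $\rho_i+1$ evaluations in $V_i\cap\Omega$ therefore determine $f_i$ on $V_i$, and hence determine $V_{i+1}$. Finally $V_{n+1}=\{z\}$. ∎

For nonlinear systems, elimination must be combined with the reuse of differences. Put

$$\omega=\frac1{4n\alpha^2},\qquad \varepsilon=\frac{\omega}{8\alpha\sqrt n},\qquad \varepsilon_k=\varepsilon\,2^{-2^k}.$$

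Stage $k$ will begin at a point $x^k$ with $|x^k-z|\le\varepsilon_k$. We take $x^0=0$.

To *measure* row $l$ along a unit vector $v$ is to compute $(f_l(x^k+\varepsilon_kv)-f_l(x^k))/\varepsilon_k$. This is within $2\varepsilon_k$ of $\nabla f_l(z)\cdot v$. A matrix with the pattern is *feasible* if its rows are within $\delta$ of those of $A$ and it reproduces every past measurement within the tolerance $2\varepsilon_k$ of the stage at which it was made. The Jacobian $J$ at $z$ is always feasible. Let $\hat B$ denote the currently feasible matrix nearest to $A$ in the Frobenius norm.

Put $c_i=u_i$ for $i\in[n]$, and $c_0=f(x^k)/|f(x^k)|$. Let $Y\subset[n]$ or $Y=\{0\}$. The *probe* $(l,Y)$ measures row $l$ along an orthonormal basis of the span of the vectors $\pi_l\hat B^{-1}c_i$, $i\in Y$. By Lemma 1 it costs at most $\rho_l(Y)$ evaluations in the first case. It costs at most one in the second.

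*Algorithm B, stage $k$.*

1. Evaluate $f(x^k)$, and stop if it is zero.
2. Carry out the probes of one of the two schedules below.
3. Put $x^{k+1}=x^k-\hat B^{-1}f(x^k)$.

We record the remaining uncertainty by the numbers

$$U_{li}=\max\left|\big((B'-B'')B^{-1}c_i\big)_l\right|,\qquad l\in[n],\quad 0\le i\le n,$$

the maximum being over feasible $B,B',B''$. We always have $U_{li}\le2\alpha\delta\le\omega$. These numbers never increase, except that $U_{l0}$ is redefined at each new stage.

Both schedules will end stage $k$ with

$$U_{l0}\le\omega2^{-2^k}\quad\text{for all } l. \tag{3.2}$$

This suffices for convergence. Indeed,

$$J(x^{k+1}-z)=[J(x^k-z)-f(x^k)]+(\hat B-J)\hat B^{-1}f(x^k),$$

and $|f(x^k)|\le\alpha\varepsilon_k$, so that

$$|x^{k+1}-z|\le\alpha\sqrt n\,(\varepsilon+\alpha\omega)2^{-2^k}\varepsilon_k\le\varepsilon_{k+1}.$$

It follows that $\kappa^*\ln 2$ is at most the long-run average number of evaluations per stage.

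**LEMMA 2.** *Suppose that, at stage $k$, $0<\theta\le2^k$ and*

$$U_{lj}U_{ji}\le\omega^22^{-\theta}\qquad\text{for all } i\in Y,\ j\in[n]\setminus Y.$$

*Then after the probe $(l,Y)$ we have $U_{li}\le\omega2^{-\theta}$ for all $i\in Y$.*

*Proof.* Let $\hat B$ be the matrix used for the probe, and let $U^+$ denote the new values. The identity $B^{-1}=\hat B^{-1}+B^{-1}(\hat B-B)\hat B^{-1}$ gives, for $i\in Y$,

$$U^+_{li}\le4\alpha\sqrt n\,\varepsilon_k+\sum_{j=1}^nU^+_{lj}U_{ji}.$$

So $u=\max_{i\in Y}U^+_{li}$ satisfies $u\le\frac12\omega2^{-\theta}+n\omega u+n\omega^22^{-\theta}$. Since $n\omega\le\frac14$, the result follows. ∎

*Proof of the upper bound in (2.6).* The first schedule is a sparse counterpart of Brent's method. At each stage $k$ divisible by $p$, begin with the probes $(l,R_l)$, $l=1,\dots,n$. By Lemma 2 and induction on $l$, these give $U_{li}\le\omega2^{-2^k}$ for $i\ge l$.

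At stage $k+t$, where $0\le t<p$, make $2^t$ sweeps of the probes $(l,\{0\})$, $l=1,\dots,n$. The $m$th sweep gives $U_{l0}\le\omega2^{-m2^k}$. To check the hypothesis of Lemma 2, use the current sweep for $j<l$. For $j\ge l$, use the bound on $U_{lj}$ together with $U_{j0}\le\omega2^{-(m-1)2^k}$.

Thus (3.2) holds. For the best ordering, $p$ stages cost at most $W+n(2^p+p)$. ∎

This schedule renews all rows equally often. For Theorem 1, row $l$ must be renewed only about once in $\ln(1+\rho_l)$ stages, even though other rows rely on it in between. The following sets specify what it must supply to them.

Let $q_l$ be the least $q\ge1$ with $\rho_l\le4^q$. For $q\ge1$, let $p(l,q)$ be the least $p\ge l$ with $\rho_l(R_p)\le4^q$, and put

$$Y_l^q=\{j:\rho_l(R_{p(l,q)}\cup\{j\})=\rho_l(R_{p(l,q)})\},\qquad X_l^q=[n]\setminus Y_l^q.$$

Put also $Y_l^0=\{0\}$ and $X_l^0=[n]$.

**LEMMA 3.** *For all $l$ and all $q\ge0$:*

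(1) *The probe $(l,Y_l^q)$ costs at most $4^q$.*

(2) *$X_l^{q+1}\subset X_l^q$. If $q\ge q_l$, then $X_l^q=X_l^{q_l}$ and $l\notin X_l^q$.*

(3) *If $j\in X_l^q$, then $X_j^q\subset X_l^q$ and $Y_l^q\subset Y_j^q$.*

*Proof.* The case $q=0$ is trivial. Let $q\ge1$, $p=p(l,q)$ and $Y=Y_l^q$, and fix a generic $B$. By Lemma 1, $Y$ indexes the columns of $B^{-1}[S_l,[n]]$ that lie in the span of those indexed by $R_p$. Hence $\rho_l(Y)=\rho_l(R_p)$, and (1) and (2) follow.

For (3), let $Z$ be a set of size $\rho_l(R_p)$ meeting all paths from $S_l$ to $Y$. If $j\notin Y$, then $j<p$ and $\rho_l(Y\cup\{j\})>|Z|$, so some path from $S_l$ to $j$ avoids $Z$. Consequently $Z$ meets all paths from $S_j$ to $Y$. In particular $p(j,q)\le p$.

By Lemma 1(1), both $\pi_lv$ and $\pi_jv$ are linear functions of $v_Z$ on the span of the columns of $B^{-1}$ indexed by $Y$. For the columns indexed by $R_p$, the vectors $\pi_lv$ span a space of dimension $|Z|$, so the vectors $v_Z$ span $\mathbb R^Z$. Every $\pi_jv$ indexed by $Y$ is therefore a combination of those indexed by $R_p$. Since $R_p\subset R_{p(j,q)}$, we get $Y\subset Y_j^q$. ∎

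*Proof of the upper bound in Theorem 1.* Let $P(k)$ be the largest power of two dividing $k$, with $P(0)=\infty$. Define

$$g_k(q)=\max_{0\le j\le k}\,[\,j-\max(0,q-P(j))\,].$$

Then $g_k(0)=k$, and $g_k(q)-g_k(q+1)\in\{0,1\}$. Moreover,

$$g_k(q)=g_{k-1}(q)\qquad\text{if } q\ge2P(k), \tag{3.3}$$

because $j=k-P(k)$ has $P(j)\ge2P(k)$, and so contributes at least as much as $j=k$.

Fix the stage $k$, and write $\gamma(q)=2^{g_k(q)}$ and $h_l=\gamma(q_l)$. A *task* is a triple $(l,q,\theta)$ in which $0\le q\le q_l$ and $\theta\le\gamma(q)$ is a positive multiple of $h_l$. Its goal is

$$U_{li}\le\omega2^{-\theta}\qquad\text{for all } i\in Y_l^q.$$

If $q\ge2P(k)$, the goal was reached in the previous stage, by (3.3), and nothing is done. Otherwise the task consists of the probe $(l,Y_l^q)$. The goals of the tasks $(l,0,2^k)$ give (3.2).

Put $\gamma_{lj}=\gamma(q')$, where $q'$ is the least index with $j\notin X_l^{q'}$. If there is no such index, put $\gamma_{lj}=0$. The *prerequisites* of $(l,q,\theta)$ are:

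(a) the tasks $(l,q',\gamma(q'))$ with $q<q'\le q_l$;

(b) for each $j\in X_l^q$ with $\gamma_{lj}<\theta$, the task $(j,\min(q,q_j),\theta')$, where $\theta'$ is the least multiple of $h_j$ that is at least $\theta-\gamma_{lj}$.

The triple in (b) is a task, since $\gamma(\min(q,q_j))$ is a multiple of $h_j$ and is at least $\theta$.

Suppose that the prerequisites have reached their goals, and let $j\in X_l^q$ and $i\in Y_l^q$. Then (a) gives $U_{lj}\le\omega2^{-\gamma_{lj}}$. Also (b) and Lemma 3 give $U_{ji}\le\omega2^{-\max(0,\theta-\gamma_{lj})}$. By Lemma 2 the task reaches its goal. The second schedule is any order of the tasks in which prerequisites come first.

Such an order exists unless the prerequisites form a cycle. Suppose that they do, and let $q$ be the least middle index on the cycle. Some step is of type (b), and each such step $l\to j$ has $j\in X_l^q$. By Lemma 3(3), every row $l$ on the cycle satisfies $l\in X_l^q$, and so $q_l>q$. An index greater than $q$ can therefore never return to $q$. Hence all the indices equal $q$, and all steps are of type (b).

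Let $l$ be a row on the cycle for which $q^*=q_l$ is least. Then $h_l$ is a multiple of every $h_j$ on the cycle, so a step $(i,q,\theta)\to(j,q,\theta')$ satisfies

$$\lceil\theta'/h_l\rceil=\lceil(\theta-\gamma_{ij})/h_l\rceil\le\lceil\theta/h_l\rceil.$$

Since $l\notin X_l^{q^*}$, Lemma 3(3) shows that some step has $j\notin X_i^{q^*}$. At that step $\gamma_{ij}\ge h_l$ and the inequality is strict. This is impossible on a cycle.

It remains to count. For given $l$ and $q$ there are $\gamma(q)/h_l\le2^{q_l-q}$ tasks, each costing at most $4^q$. For $q\ge1$ they require probes only when $P(k)>q/2$, and such stages have density at most $2/q$. The average cost of row $l$ per stage is therefore at most

$$1+2^{q_l}+\sum_{q=1}^{q_l}\frac2q\,2^{q+q_l}=O(4^{q_l}/q_l)=O(\psi(\rho_l)),$$

with absolute constants. Summing over $l$ for the best ordering completes the proof. ∎

**4. A Lower Bound Proof.** Whatever the algorithm, the equations become known near $z$ to any given accuracy in some order. When equation $i$ reaches that accuracy, the equations in $R_i$ still leave $\pi_iz$ uncertain in $\rho_i$ directions. We make this precise with a random system.

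Choose a generic $\tilde A$ whose rows are within $\delta/2$ of those of $A$, and put

$$f_i(x)=\tilde A_ix+\sigma\sum_\nu\xi_{i\nu}\phi_{i\nu}(\pi_ix), \tag{4.1}$$

where the $\xi_{i\nu}$ are independent standard normal variables. We use three families of functions $\phi_{i\nu}$.

(I) The constant $1$ and the variables $x_j$, $j\in S_i$.

(II) All monomials in these variables.

(III) The functions $(m+1)^{-2}4^{-m}\chi(v)$ and $(m+1)^{-2}4^{-m}v_j\chi(v)$, where $v=2^m\pi_ix-p$, $m\ge0$, $p\in\mathbb Z^{S_i}$ and $j\in S_i$. Here $\chi$ is smooth, equals one on $[-\frac12,\frac12]^{S_i}$, and vanishes outside $[-1,1]^{S_i}$. Functions that vanish on $\Omega$ are omitted.

In each case the series converges almost surely in $C^2(\Omega)$. For (III), this is because the supports at level $m$ have bounded overlap and the largest coefficient at that level is $O(\sqrt{m+1})$. For (II), the sum is analytic. In each case the map $x\mapsto(\phi_{i\nu}(\pi_ix))_\nu\in\ell^2$ is bounded and Lipschitz on $\Omega$.

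Let $\mathcal G$ be the event $f\in\mathcal F(\tilde A,\delta')$, where $\delta'\le\delta/2$ is sufficiently small in terms of $\tilde A$. On $\mathcal G$ we have $f\in\mathcal F(A,\delta)$. We choose $\sigma>0$ so small that $\mathcal G$ has positive probability.

Fix an algorithm. Let $s_{jt}(x)$ be the largest value at $x$ of a function $\sum_\nu a_\nu\phi_{j\nu}$, with $\sum a_\nu^2\le1$, that vanishes wherever $f_j$ was evaluated in the first $t$ steps. This is the distance in $\ell^2$ from $(\phi_{j\nu}(\pi_jx))_\nu$ to the span of the corresponding vectors at those points. So $s_{jt}$ is nonincreasing in $t$, uniformly bounded and uniformly Lipschitz, and $s_{j0}\ge1$.

Given the first $t$ values and all the functions $f_i$ with $i\ne j$, the variable $f_j(x)$ is normal with standard deviation $\sigma s_{jt}(x)$. This standard fact about adaptive information [16] follows by conditioning on one value at a time.

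Choose $\beta>0$ so that every column of $\tilde A^{-1}$ has length at least $\beta$, and every nonzero singular value of every $\tilde A^{-1}[S_i,R]$ is at least $\beta\sqrt n$.

**LEMMA 4.** *For each $t\ge0$, let the first $t$ values determine an index $j_t$ and an affine function $\ell_t$ with $|\nabla\ell_t|=1$ and $|\nabla\ell_t\cdot\tilde A^{-1}u_{j_t}|\ge\beta$. Then, almost surely on $\mathcal G$, there is a finite $K$ such that*

$$s_{j_t,t}(z)\le K(t+1)^2|\ell_t(z)|\qquad\text{for all } t.$$

*Proof.* For given $j$ and $t$, let $F$ be the system obtained from $f$ by replacing $f_j$ with $\ell_t$. Let $y$ be its zero in $\Omega$ if it has exactly one, and let $y=0$ otherwise. The point $y$ is determined by the first $t$ values and the $f_i$ with $i\ne j$. Hence the inequality

$$|f_j(y)|\ge\zeta\sigma(t+1)^{-2}s_{jt}(y) \tag{4.2}$$

fails with probability at most $\zeta(t+1)^{-2}$. Sum over $j$ and $t$, and let $\zeta\to0$. Almost surely, some $\zeta>0$ makes (4.2) true for all $j$ and $t$.

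Now assume $\mathcal G$ and take $j=j_t$. Let $H$ be $\tilde A$ with row $j$ replaced by $\nabla\ell_t$. Then $|\det H|\ge\beta|\det\tilde A|$, so $\|H^{-1}\|\le C_1$ with $C_1$ depending only on $\tilde A$. For small $\delta'$, the map $x-H^{-1}F(x)$ has Lipschitz constant at most $\frac12$ on $\Omega$. Also $|F(z)|=|\ell_t(z)|$.

If $2C_1|\ell_t(z)|\le\frac14$, it follows that $F$ has exactly one zero and that $|y-z|\le2C_1|\ell_t(z)|$. Both $f_j(y)$ and $s_{jt}(z)-s_{jt}(y)$ are $O(|y-z|)$, so (4.2) gives the result. If $2C_1|\ell_t(z)|>\frac14$, the result holds because $s_{jt}$ is bounded. ∎

From now on $s_{jt}$ means $s_{jt}(z)$. Almost surely on $\mathcal G$, one finite $K$ serves in both of the following statements.

First, taking $\ell_t(x_t)=0$ with $\nabla\ell_t$ parallel to $\tilde A^{-1}u_j$ gives

$$s_{jt}\le K(t+1)^2|x_t-z|\qquad\text{for all } j,t. \tag{4.3}$$

Secondly, let step $t+1$ be the $k$th evaluation of $f_i$, let $R\ni i$, and put $r=\rho_i(R)$. Then there is an affine function $\ell$ of $\pi_ix$, with unit gradient, that vanishes at the points of $f_i$ numbered $k-r+1,\dots,k$ (those that exist) and satisfies

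$$\min_{j\in R}s_{jt}\le K(t+1)^2|\ell(z)|. \tag{4.4}$$

Indeed, the differences of these points span at most $r-1$ dimensions. The column space of $\tilde A^{-1}[S_i,R]$ has dimension $r$, so it contains a unit vector orthogonal to their projections. Take this vector as $\nabla\ell$. Its product with some column has modulus at least $\beta$. All the points are determined by the first $t$ values, so Lemma 4 applies, and there are only finitely many sets $R$.

*Proof of necessity in Theorem 3.* Use family (I), and suppose that $x_N=z$ on $\mathcal G$. By (4.3), every $s_{jN}$ is zero. Order the equations by the step at which $s_{jt}$ first vanishes.

Suppose that this happens for equation $i$ at its $k$th evaluation. Then (4.4), with $R=R_i$, gives $\ell(z)\ne0$. If $k\le\rho_i$, then $\ell$ vanishes at all $k$ points, so $s_{i,t+1}>0$, a contradiction. Thus $k\ge\rho_i+1$ for each $i$, and $N\ge n+W$. ∎

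We turn to families (II) and (III). Fix a number $N$ of steps, and put $Q=K(N+1)^2$, enlarging $K$ so that it exceeds every $s_{j0}$. For a given $i$, let $s^{(k)}$ be the value of $s_{it}$ after $k$ evaluations of $f_i$, with $s^{(k)}=s^{(0)}$ for $k<0$. In the situation of (4.4), with $t<N$, put $\mu=\min_{j\in R}s_{jt}/Q$, so that $|\ell(z)|\ge\mu$.

For family (II), multiplication by $\ell$ increases the $\ell^2$ norm of the coefficients by a factor of at most $2\sqrt n$. Multiplying the extremal function for $s^{(k-r)}$ by $\ell$ gives

$$s^{(k)}\ge\mu\,s^{(k-r)}/(2\sqrt n). \tag{4.5}$$

For family (III), put $h=s^{(k-r-1)}/Q$, so that $\mu\le h\le1$, and assume inductively that $h>0$. Apply (4.4) with $R=\{i\}$ to the earlier evaluations. It shows that the projections of the points numbered at most $k-r$ lie at distance at least $h$ from $\pi_iz$.

Let $m$ be least with $2\sqrt n\,2^{-m}\le h$, and let $p$ be an integer point nearest to $2^m\pi_iz$. The function $\ell(x)\chi(2^m\pi_ix-p)$ vanishes at all $k$ points and equals $\ell(z)$ at $z$. It is a combination of members of (III) with coefficient norm at most $(m+1)^24^m(|\ell(z)|+h)$. Hence, for any $\lambda\in(1,2]$,

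$$s^{(k)}\ge(m+1)^{-2}4^{-m}\frac{\mu}{2h}\ge c(n,\lambda)\,\mu h^\lambda. \tag{4.6}$$

In both cases all the $s_{jt}$ remain positive, which justifies the induction.

Define the *level* of equation $j$ at step $t$ to be $\ln(\Lambda/s_{jt})$. Here $\Lambda=C_2Q^2$, with $C_2=C_2(n,\lambda)$ large enough to absorb the constants in (4.5) and (4.6). Levels are positive and start at no more than $\ln\Lambda$. By (4.3), at step $N$ they are all at least $\ln(1/|x_N-z|)$. Put

$$\Theta=[\ln\Lambda,\ \ln(1/|x_N-z|)),\qquad V=\int_\Theta\frac{d\theta}{\theta}.$$

Whenever $|x_N-z|<1/e$, we have

$$V\ge\ln\ln(1/|x_N-z|)-o(N). \tag{4.7}$$

For each $\theta\in\Theta$, order the equations by the step at which their levels first exceed $\theta$. Let $r_i(\theta)$ be the value of $\rho_i$ for this ordering.

Fix $i$, write $r=r_i(\theta)$, and let $b_k=\ln(\Lambda/s^{(k)})$. Let $k_i$ be the number of evaluations of $f_i$ in the $N$ steps. If $b_{k-1}\le\theta<b_k$, then all equations in $R_i$ have level at most $\theta$ just before the $k$th evaluation of $f_i$. So (4.5) and (4.6) become

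$$b_k\le\theta+b_{k-r}\quad\text{for (II)},\qquad b_k\le\theta+\lambda b_{k-r-1}\quad\text{for (III)}. \tag{4.8}$$

In the rest of this section, sets of values of $\theta$ are measured by $d\theta/\theta$.

*Proof of the lower bound in (2.5).* Use family (III), and put $m=m_i$. Let $\Delta_k$ be the measure of the set of $\theta\in\Theta\cap[b_{k-1},b_k)$ with $r_i(\theta)\ge m$. Put $a_k=\exp(\Delta_1+\dots+\Delta_k)$, with $a_k=1$ for $k\le0$. Then $a_k/a_j\le b_k/b_j$ for $j<k$.

By (4.8), the set lies above $b_k-\lambda b_{k-m-1}$. Therefore

$$\frac{a_{k-1}}{a_k}=e^{-\Delta_k}\ge1-\lambda\frac{b_{k-m-1}}{b_k}\ge1-\lambda\frac{a_{k-m-1}}{a_k}.$$

Thus $a_k\le a_{k-1}+\lambda a_{k-m-1}$. By induction $a_k\le\tau^{k+m}$, where $\tau=\tau(m,\lambda)$ is the positive root of $\tau^{m+1}=\tau^m+\lambda$. Taking $k=k_i$ and summing over $i$ gives

$$N+\sum_im_i\ \ge\ \int_\Theta\ \sum_{i:\,r_i(\theta)\ge m_i}\frac1{\ln\tau(m_i,\lambda)}\,\frac{d\theta}\theta.$$

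The inner sum is at least its minimum over orderings. Use (4.7), let $N\to\infty$, and then let $\lambda\to1$. ∎

For the remaining bounds we must allow $r_i(\theta)$ to vary freely. For both families, (4.8) implies

$$b_k\le\theta+2b_{k-r}. \tag{4.9}$$

In particular $b_k\le3\theta$. Hence $V\le k_i\ln3$ for each $i$, and

$$nV\le N\ln3. \tag{4.10}$$

**LEMMA 5.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, such that (4.9) implies*

$$\int_\Theta\psi(r_i(\theta))\frac{d\theta}\theta\le(1+\eta)(k_i+n)+C_\eta V.$$

*Proof.* Let $r_0$ be large in terms of $\eta$. The values of $\theta$ with $r<r_0$ contribute at most $\psi(r_0)V$, and we discard them. For the others, $\psi(r)\le(1+\eta)\varphi(r)$, where $\varphi(r)=r/\ln(1+r)$. We estimate the integral of $\varphi(r)$ in three parts.

First consider the $\theta$ for which $y=b_k/\theta-1$ is at most $2(1+r)^{-1-\eta}$. For these,

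$$y\le2/r_0,\qquad \varphi(r)\le(2/y)^{1/(1+\eta)},\qquad |d\theta/\theta|\le|dy|.$$

For large $r_0$ they contribute at most $\eta$ for each $k$.

To each remaining $\theta$ attach the *window* $I(\theta)=\{k-r,\dots,k-1\}$, a subset of $\{1-n,\dots,k_i-1\}$. By (4.9),

$$0\le\ln(\theta/b_p)\le L(r):=(1+\eta)\ln(1+r)\qquad\text{for } p\in I(\theta). \tag{4.11}$$

Call $\theta$ *dominated* if its window meets a window of length greater than $r/\eta$.

For undominated $\theta$, share $\varphi(r)$ equally among the indices in $I(\theta)$, so that each receives $1/\ln(1+r)$. Fix $p$, and let $r_*$ be the least length of an undominated window containing $p$. All windows containing $p$ have length at most $r_*/\eta$. By (4.11), the integrated share of $p$ is at most

$$L(r_*/\eta)/\ln(1+r_*)\le1+2\eta.$$

The undominated values thus contribute at most $(1+2\eta)(k_i+n)$.

Finally, select disjoint windows greedily in order of decreasing length. Every window meets a selected window at least as long. For dominated $\theta$, the window $I(\theta)$ therefore meets a longer window, which in turn meets a selected window of length $w>r/\eta$, and all three have length at most $w$.

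By (4.11), $\ln\theta$ is then within $3L(w)$ of $\ln b_p$, where $p$ is the first index of the selected window. The dominated values assigned to this window contribute at most $6L(w)\varphi(\eta w)$. This is at most $24\eta w$, since $\eta w>r_0$. The selected lengths sum to at most $k_i+n$.

The three parts total at most $(1+27\eta)(k_i+n)$. Replacing $\eta$ by a small fixed multiple of itself proves the lemma. ∎

*Proof of the lower bounds in (2.4) and (2.6).* Use family (II), which is analytic. For every $\theta$ we have $\sum_i\psi(r_i(\theta))\ge\Psi$. Summing Lemma 5 over $i$ gives

$$\Psi V\le(1+\eta)(N+n^2)+C_\eta nV.$$

With (4.7), this proves the lower bound in (2.6). Taking $\eta=\frac12$ and using (4.10) gives $\Psi V\le C_3N+2n^2$ with $C_3$ absolute, which proves the lower bound in (2.4). ∎

Theorems 1–3 are now proved. The argument bounds the lower limit in (2.2) as well as the upper limit. It does so for almost every system in $\mathcal G$, under a distribution that does not depend on the algorithm. By Fubini's theorem, the lower bounds therefore hold for randomized algorithms too.

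**5. Results for Grids and Bands.** To evaluate the bounds we use the following observation. If $i\in R$, then any set meeting all paths from $S_i$ to $R$ contains $i$. Removing $i$ from a smallest such set gives a set $Z$ of size $\rho_i(R)-1$ with the property that

$$\text{no vertex of } R\setminus\{i\}\text{ can be reached from } i \text{ by a path avoiding } Z. \tag{5.1}$$

**THEOREM 4.** *Assume that*

(1) *$D\ge2$, and $\Sigma\subset\mathbb Z^D$ is a fixed set of $d$ points containing $0$ and its $2D$ nearest neighbours,*

(2) *the equations and variables are indexed by the grid $G=\{1,\dots,m\}^D$, so that $n=m^D$, and $S_i=(i+\Sigma)\cap G$.*

*Then*

$$(1-O(1/m))\,\frac n{\ln\tau_d}\le\kappa^*\le\frac n{\ln\tau_d},$$

*where the implied constant depends only on $\Sigma$. Algorithm A achieves the upper bound.*

*Proof.* The upper bound follows from (2.5). For the lower bound, use the maximum norm, and let $a$ be the largest norm of a point of $\Sigma$. Let $i$ be at distance greater than $a(d^D+1)$ from the complement of $G$, and suppose that $i\in R$ and $\rho_i(R)<d$. Take $Z$ as in (5.1), so that $|Z|\le d-2$, and let $X$ be the set reachable from $i$ without meeting $Z$.

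Finite nonempty subsets of $\mathbb Z^D$ satisfy $|X+\Sigma|\ge|X|+|\Sigma|-1$, as one sees by ordering them lexicographically. If $X+\Sigma$ were contained in $G$, it would be contained in $X\cup Z$, which is too small. So $X$ comes within distance $a$ of the complement of $G$, and hence $|X|>d^D$.

Some coordinate therefore takes more than $d$ values on $X$, and one of these values is not taken on $Z$. The grid hyperplane with that value is connected, meets $X$ and avoids $Z$, so it lies in $X$. So does every grid line perpendicular to it that avoids $Z$. Thus $|G\setminus X|\le(d-2)m$, and (5.1) gives $|R|\le(d-2)m+1$.

In every ordering, then, all but $O(m^{D-1})$ equations have $\rho_i=d$. Apply (2.5) with every $m_i=d$. ∎

Table 1 gives the limiting values. The last column is the cost per equation, $(d+1)/\ln2$, of Newton's method with forward differences and order two.

**TABLE 1.** *Large grids*

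| $d$ | Best order per $n$ evaluations | $\kappa^*/n$ | Newton |
|---|---|---|---|
| 5 | 1.285 | 3.99 | 8.66 |
| 7 | 1.232 | 4.79 | 11.54 |
| 9 | 1.197 | 5.55 | 14.43 |

Bands behave differently, because a band can be cut by a set smaller than one of its rows.

**THEOREM 5.** *Let $S_i=\{i-r_1,\dots,i+r_2\}\cap[n]$, where $0\le r_1,r_2<n$, and put $r=\min(r_1,r_2)$. Then*

(1) *$W=n(r+1)-\frac12r(r+1)$,*

(2) *$\kappa^*$ lies between absolute constant multiples of $n\psi(r+1)$, and $\kappa^*\ge(n-r)\psi(r+1)$,*

(3) *$\kappa^*=(1+o(1))\,W/\ln r$ as $r\to\infty$, uniformly in $n$ and in $\max(r_1,r_2)$.*

*Proof.* After fewer than $r$ vertices are deleted, consecutive survivors differ by at most $r$, so the graph remains strongly connected. By (5.1), $\rho_i(R)\ge\min(r+1,|R|)$ whenever $i\in R$.

If $r=r_2$, equality holds throughout the natural ordering, since $\{i,\dots,i+r\}\cap[n]$ meets all paths from $S_i$ to $\{i,\dots,n\}$. If $r=r_1$, use the reverse ordering. Hence

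$$W=\sum_{j=1}^n\min(r+1,j),\qquad \Psi=\sum_{j=1}^n\psi(\min(r+1,j)).$$

This proves (1), and shows that $(r+2)/2\le W/n\le r+1$. Part (2) follows from Theorem 1 and from (2.5) with $m_i=r+1$.

For (3), the relation $\psi(j)\sim j/\ln j$ gives $\Psi\ge(1-o(1))W/\ln r$, and $n=o(W/\ln r)$. Apply (2.6) with $p=\lfloor\log_2(r/\ln r)\rfloor$ and with $\eta$ arbitrarily small. ∎

Table 2 applies Theorem 3 to the patterns of problems 7–9 of [1]. The measured costs for those problems were almost equal. The least possible costs for linear systems with the same patterns differ considerably.

**TABLE 2.** *Element evaluations for a linear system, $n=100$*

| $(r_1,r_2)$ | One Newton step | Minimum, $n+W$ |
|---|---|---|
| (3, 3) | 788 | 494 |
| (2, 4) | 787 | 397 |
| (5, 1) | 784 | 299 |

**6. Discussion and Conclusions.** The possible saving over Newton's method depends strongly on the pattern. If the pattern is symmetric, then $\rho_i(R)\ge|S_i\cap R|$ gives $W\ge\frac12(n+\sum d_i)$. By Theorem 1, the saving is then at most a constant multiple of $\ln(1+\max d_i)$. For the five-point stencil the limiting factor is about $2.17$. A Hessenberg pattern, by contrast, has $\kappa^*=\Theta(n)$, although one Newton step uses about $n^2/2$ evaluations.

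For a diagonal pattern, the two sides of (2.5) agree when $m_i=1$. The best order in the Lipschitz class is then that of the scalar secant method, to which Schubert's algorithm reduces.

We have not found the exact constant for every pattern. For tridiagonal systems, for example, our bounds are $2.61(n-1)\le\kappa^*\le3.11n$. Nor have we given a fast way of finding the best ordering in general, although each $\rho_i(R)$ is a maximum flow.

Finally, the analysis counts only evaluations. It assumes exact arithmetic, and the required initial accuracy depends on $n$ and $A$. Algorithm B, as stated, retains all its measurements and solves convex feasibility problems. Algorithm A retains only $d_i+1$ points for equation $i$ and needs only linear algebra, so it is the more natural candidate for numerical trial.
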